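\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Km}{K_{\max}(\alpha,R)}
\DeclareMathOperator*{\argmin}{arg\,min}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{The Cost of One Bit in Matrix Completion:\\
Optimal Rates at Every Signal-to-Noise Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of matrix completion from noisy signs grows exponentially with the
signal-to-noise ratio. We show that this loss comes from the sign and not from
the restriction to one bit. For the max-norm ball we determine, up to absolute
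constants, the minimax risk over all nonadaptive quantizers with a given number
of bits and jumps, at every noise level including zero. The rate is attained in
polynomial time under an arbitrary unknown sampling distribution. One bit per
observation gives the unquantized rate until the noise nearly vanishes, and then
costs exactly one logarithmic factor. We also find the optimal exponent for any
number of rounds of threshold queries, recover incoherent low-rank matrices with
exponentially small error, and show that one bit costs at most a polylogarithmic
factor in distribution-free regression over any bounded class.
\end{abstract}

\noindent{\bf Keywords:} 1-bit matrix completion, dithering, max-norm, minimax
lower bound, optimal rate of convergence, quantization.

\section{Introduction}

In 1-bit matrix completion, introduced by Davenport, {\it et al.} \cite{DP}, a
matrix $M^*\in\R^{d_1\times d_2}$ is estimated from the signs of $n$ noisy
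entries. Cai and Zhou \cite{CZ} allowed a general sampling distribution by using
the max-norm as a surrogate for the rank. Suppose that $\|M^*\|_\infty\le\alpha$,
that $\|M^*\|_{\max}\le R$, and that the noise is $N(0,\sigma^2)$. Write
\[
 d=d_1+d_2,\qquad \rho=\frac{R^2d}{n},\qquad L=1+\log_+(\alpha^2/\rho).
\]
Their bound on the mean squared error is of order
$e^{\alpha^2/(2\sigma^2)}(\alpha+\sigma)\sqrt\rho$. They concluded that
quantization is nearly harmless when $\alpha/\sigma$ is bounded.

For larger $\alpha/\sigma$, signs and real values behave very differently. With
signs, an exponential factor is unavoidable \cite{DP,CZ}, and at $\sigma=0$ the
matrix is not identifiable. With real values, the error is of order
$\sigma\sqrt\rho+\rho$ up to logarithms \cite{FS}, so less noise improves even
the exponent of $n$. This leaves open how much of the gap is the cost of
recording a single bit.

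This paper answers that question. We allow any quantizers that are chosen before
the data are seen, have $b$ bits of output, and change value at most $J$ times
along the real line. For $\alpha\le R$ and $n\le d_1d_2$, the minimax risk over
all such quantizers and all estimators is, up to absolute constants,
\begin{equation}\label{rate}
 \Psi=\min\Big\{\alpha^2,\ \sqrt{\sigma\Big(\sigma+\frac\alpha J\Big)\rho}
 +\Big(\frac{\alpha\rho}{J}\Big)^{2/3}+\rho\Big(1+\frac Lb\Big)\Big\}.
\end{equation}
The main cases are as follows, with the truncation at $\alpha^2$ omitted.
\begin{center}
\begin{tabular}{ll}
\hline
Recorded for each sampled entry & Mean squared error\\
\hline
its sign (upper bound of \cite{CZ}) &
 $e^{\alpha^2/(2\sigma^2)}(\alpha+\sigma)\sqrt\rho$\\
a comparison with a known threshold ($J=b=1$) &
 $\sqrt{\sigma(\alpha+\sigma)\rho}+(\alpha\rho)^{2/3}$\\
an arbitrary bit ($J=\infty$, $b=1$) & $\sigma\sqrt\rho+\rho L$\\
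its real value & $\sigma\sqrt\rho+\rho$\\
\hline
\end{tabular}
\end{center}
Thus one bit loses only an absolute constant whenever $\sigma\ge L\sqrt\rho$,
however large $\alpha/\sigma$ may be. Without noise it loses the factor $L$, and
no nonadaptive design loses less.

Three further results show the scope of this conclusion. If only threshold
comparisons are available, $T$ rounds of them give the noiseless exponent
$1-3^{-T}$, which is optimal. If $M^*$ is incoherent and of exactly low rank,
nonadaptive bits give an entrywise error that decays exponentially down to a
term proportional to $\sigma$. This answers, for designed bits, the question on
exact low-rank completion raised in the discussion of \cite{CZ}. Finally, a
single one-bit design works for every bounded class of regression functions, at
a polylogarithmic cost in the distribution-free sample size.

The upper bounds use a bit whose interpretation is postponed. Given any later
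guess of the value, the bit yields an unbiased estimate of the error of that
guess, with a variance that shrinks as the guess improves. An online learner
supplies the guesses. The logarithmic lower bound holds because the max-norm
ball contains equally difficult subproblems at about $L$ different amplitudes,
and a bit cannot be informative about all of them.

Section 2 collects notation and known facts. Section 3 presents the model, the
estimator and the main results, and compares them with earlier work. Section 4
concerns computation and Section 5 discusses limitations. All proofs are in
Section 6.

\section{Notations and Preliminaries}

{\sc Notation.} The letters $c,C$ denote positive absolute constants that may
change from line to line. For a matrix $M$, $\|M\|$ is the spectral norm and
$\|M\|_\infty$ is the largest absolute entry. For a distribution $\Pi$ on the
positions, $\|M\|_\Pi^2=\E_{\omega\sim\Pi}M_\omega^2$. We assume
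$d_1\ge d_2\ge2$.

\subsection{Max-norm}

The max-norm $\|M\|_{\max}$ is the minimum, over factorizations $M=UV^T$, of the
largest Euclidean row norm of $U$ times that of $V$. The parameter space is
\[
 \Km=\{M:\|M\|_\infty\le\alpha,\ \|M\|_{\max}\le R\}.
\]
Since $\|M\|_\infty\le\|M\|_{\max}$, we assume $0<\alpha\le R$. For
$R=\alpha\sqrt r$ this set contains all matrices of rank $r$ with entries
bounded by $\alpha$; see \cite{CZ}.

Let $M(W)$ be the upper right $d_1\times d_2$ block of a symmetric $d\times d$
matrix $W$. Taking Gram matrices of the factors shows that $\Km$ is the image of
\[
 \mathcal W=\{W\succeq0:\ \max_iW_{ii}\le R,\ \|M(W)\|_\infty\le\alpha\}.
\]

\subsection{Online prediction}

Put $\Phi(W)=-R^2\log\det(I+W/R)$. Given positions $\omega_t$, real numbers
$g_t$ and a step size $\gamma>0$, define
\begin{equation}\label{ftrl}
 W^t=\argmin_{W\in\mathcal W}\Big\{\Phi(W)-\gamma\sum_{u<t}g_uM(W)_{\omega_u}\Big\},
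 \qquad M^t=M(W^t).
\end{equation}
The next lemma is a form of the known regret bound for the log-determinant
regularizer \cite{Chr,MHT}. Its short proof is included in Section 6.

\begin{lemma}\label{regret}
For all sequences $(\omega_t,g_t)$ and all $M\in\Km$,
\[
 \sum_{t=1}^ng_t(M-M^t)_{\omega_t}\le\frac{R^2d}{\gamma}+2\gamma\sum_{t=1}^ng_t^2 .
\]
\end{lemma}

\subsection{Discrepancy}

We use standard facts from \cite{Tsy}. The squared Hellinger distance
$H^2=\int(\sqrt p-\sqrt q)^2$ is subadditive over independent observations and
satisfies $\mathrm{TV}^2\le H^2\le2\,\mathrm{TV}$. If a parameter is uniform on
two values at distance $s$, its Bayes squared error is at least
$s^2(1-\mathrm{TV})/4$. Information is measured in nats. By Pinsker's
inequality, a guess of a fair bit from data carrying information $I$ about it is
wrong with probability at least $1/2-\sqrt{I/2}$.

\section{Optimal Quantization and Estimation}

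\subsection{Observation model}

Positions $\omega_1,\dots,\omega_n$ are drawn independently from $\Pi$. We observe
\[
 (\omega_t,Q_t,Y_t),\qquad Y_t=Q_t(X_t),\qquad X_t=M^*_{\omega_t}+Z_t ,
\]
where the $Z_t$ are independent $N(0,\sigma^2)$ variables, one for each draw,
and $\sigma\ge0$. The parameters $\alpha,R,\sigma$ are known, and $\Pi$ is not.

A {\it $(J,b)$-design} is a random sequence of functions $Q_1,\dots,Q_n$ on
$\R$. Each takes at most $2^b$ values and is locally constant outside at most
$J$ points, called its jumps. Here $J,b\ge1$ are integers, and $J=\infty$ permits
all measurable functions. The design may depend on all the positions. It is
nonadaptive, in that it depends neither on $M^*$ nor on the noise. The sign
model is the case $Q_t=\mathrm{sign}$.

\subsection{The quantizer and the estimate}

For a spacing $s>0$, let $U$ be a shift that is uniform modulo $s$, and let
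$(\xi_i)_{i\in\mathbb Z}$ be independent fair signs. The {\it grid bit} of $x$ is
\[
 Y=q_s(x)=\xi_{\lfloor(x+U)/s\rfloor}.
\]
Given a guess $z$ of $x$, let $\eta_i=q_s(z+is)$ be the signs of the cells
around $z$, and set
\begin{align*}
 h^0_s&=s(1-Y\eta_0)\,Y(\eta_1-\eta_{-1}),\\
 h^1_s&=s\prod_{i=-1}^{1}(1-Y\eta_i)\cdot Y\{2(\eta_2-\eta_{-2})+\eta_3-\eta_{-3}\}.
\end{align*}

We combine several spacings. Fix $w>0$ and an integer $K\ge0$. Put $s_0=w$ and
$s_k=2^{k-1}w$ for $1\le k\le K$, and let
\[
 p_k=\frac1{2(K+1)}+\frac{2^{-k}}{2\sum_{l=0}^K2^{-l}},\qquad 0\le k\le K .
\]
Draw $U$ uniformly from $[0,2^Kw]$. To produce one bit, draw a level $k$ with
probability $p_k$ and report the grid bit with spacing $s_k$. Decode it as
$h^0_w/p_0$ if $k=0$, and as $h^1_{s_k}/p_k$ otherwise. To produce $b$ bits,
repeat this with independent levels and signs but the same $U$. Let $G(z)$ be
the average of the $b$ decoded values. The reported bits do not depend on $z$.

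\begin{lemma}\label{decode}
Fix $x,z\in\R$ and put $u=|x-z|$.
\begin{enumerate}
\item[(i)] We have $|h_s^0|\le4s$. If $u\le s$, then $\E h_s^0=x-z$.
\item[(ii)] If $u\le2^Kw$, then $\E G(z)=x-z$ and
\[
 \E G(z)^2\le C\Big\{wu+u^2+\frac{u^2}{b}\min\Big(K+1,\frac uw\Big)\Big\}.
\]
\end{enumerate}
\end{lemma}

For matrix completion, take
\[
 A=\alpha+\sigma,\qquad w=\max\{2A/J,\ \sigma,\ \sqrt\rho\},
\]
and let $K\ge0$ be the least integer with $2^Kw\ge2A$. Write $[x]$ for the
projection of $x$ onto $[-A,A]$. Apply independent copies of the above quantizer
to $[X_1],\dots,[X_n]$. All $b$ bits are functions of
$\lfloor([X_t]+U)/w\rfloor$, which has at most $\lceil2A/w\rceil\le J$ jumps. So
this is a $(J,b)$-design.

Let $\psi(m)=\E\,[m+Z_1]$ be the mean of the projected value. Run \eqref{ftrl}
with
\begin{equation}\label{est}
 g_t=G_t\big(\psi(M^t_{\omega_t})\big),\qquad\text{and return}\qquad
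 \hat M=\frac1n\sum_{t=1}^nM^t\in\Km .
\end{equation}

\subsection{Upper bounds}

\begin{theorem}\label{upper}
There is a step size, depending only on $\alpha,\rho,\sigma,J,b$, such that for
every $n\ge1$, every $\Pi$ and every $M^*\in\Km$, the estimate \eqref{est}
satisfies
\[
 \E\|\hat M-M^*\|_\Pi^2\le C\Psi ,
\]
with $\Psi$ as in \eqref{rate}.
\end{theorem}

\subsection{Information-theoretic lower bounds}

\begin{theorem}\label{lower}
Let $\Pi$ be uniform and $n\le d_1d_2$. For every $(J,b)$-design and every
estimator,
\[
 \sup_{M^*\in\Km}\E\|\hat M-M^*\|_\Pi^2\ge c\Psi .
\]
If the $X_t$ themselves are observed, the same holds with
$\min\{\alpha^2,\sigma\sqrt\rho+\rho\}$ in place of $\Psi$.
\end{theorem}

\begin{remark}
About $\alpha/(\sigma+\sqrt\rho)$ jumps are as good as infinitely many. If
$J=\infty$ and the total budget $nb$ is fixed, then $\Psi$ is smallest at $b=1$,
because $b-\log b\ge1$. One bit per observation is therefore rate-optimal at
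every noise level. For conventional quantizers it is favored only at low
signal-to-noise ratios \cite{LB}.
\end{remark}

\subsection{Feedback, exact low rank and general classes}

A sensor can evaluate a grid bit, whereas a person may only be able to compare a
value with a threshold. In a {\it $T$-round threshold design} the sample is
divided in advance into $T$ batches, and $Y_t=\one\{X_t\ge\tau_t\}$. The
thresholds may depend on the positions and on the bits from earlier batches.

\begin{theorem}\label{rounds}
Let $\sigma=0$, $\rho\le\alpha^2$ and $n\le d_1d_2$. Risks are maximized over $\Km$.
\begin{enumerate}
\item[(i)] There are a $T$-round threshold design and a polynomial-time estimator
with risk at most $C\alpha^2(TL\rho/\alpha^2)^{1-3^{-T}}$ for every $\Pi$. For
uniform $\Pi$, every such design and every estimator have risk at least
$c(16T)^{-2T-2}\alpha^2(\rho/\alpha^2)^{1-3^{-T}}$.
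\item[(ii)] For uniform $\Pi$, the risk is at least $c\rho\log L$ even if each
$Q_t$ is an arbitrary one-bit function chosen after seeing all earlier bits.
\end{enumerate}
\end{theorem}

Hence order $\log L$ rounds of thresholds are necessary and sufficient to come
within powers of $L$ of the unquantized rate. No one-bit procedure attains that
rate exactly when $\sigma=0$.

A matrix of rank $r$ is {\it $\mu$-incoherent} if the orthogonal projections
$P_1,P_2$ onto its column and row spaces satisfy $\|P_ke_i\|_2^2\le\mu r/d_k$
for all $i$ and $k=1,2$.

\begin{theorem}\label{exact}
Let $\Pi$ be uniform and $C\mu^2r^2d\log d\le n\le d_1d_2$. There are a
nonadaptive one-bit design and a polynomial-time estimator such that, for every
$\mu$-incoherent $M^*$ of rank $r$ with $\|M^*\|_\infty\le\alpha$,
\[
 \|\hat M-M^*\|_\infty\le C\mu r\sigma\sqrt{\frac{d\log^2d}{n}}
 +\alpha\exp\Big(-\frac{cn}{\mu^2r^2d\log d}\Big)
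\]
with probability at least $1-1/d$.
\end{theorem}

No condition on the singular values is needed. When $\sigma=0$ and the entries
are integers, rounding recovers $M^*$ exactly once
$n\ge C\mu^2r^2d\log d\,\log(2+\alpha)$. In contrast, $n$ nonadaptive thresholds
cannot locate even a constant matrix to better than order $\alpha/n$.

For the last result, replace the set of positions by any finite set
$\mathcal X$, and $\Km$ by any class
$\mathcal F\subset[-\alpha,\alpha]^{\mathcal X}$. The risk is
$\sup_{f\in\mathcal F}\E\|\hat f-f\|_\Pi^2$.

\begin{theorem}\label{general}
Let $0<\sigma\le\alpha$, $\eps^2\ge\alpha^2/n$ and $\lambda=\log(en\alpha/\sigma)$.
Suppose that for every $\Pi$ some estimator has risk at most $\eps^2$ from $n$
unquantized observations. Then one estimator has risk at most $C\eps^2$, for all
$\Pi$, from $N=\lceil n\lambda^5\rceil$ one-bit observations. The design is
nonadaptive and depends only on $n,\alpha,\sigma$.
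\end{theorem}

\subsection{Comparison to prior work}

The lower bounds of \cite{DP,CZ} fix a monotone link and optimize over
estimators. Theorem \ref{lower} optimizes over the quantizers as well. For
exactly low-rank matrices, rates of order $1/n$ up to logarithms are known for
fixed links \cite{KLMS} and for uniform dithering \cite{CWNW}, with constants
that do not vanish with $\sigma$. To our knowledge, no earlier one-bit bound
over the max-norm ball decays faster than $n^{-1/2}$, and none matches the
unquantized rate uniformly in $\alpha/\sigma$. The unquantized rate itself is
due, up to logarithms, to Foygel and Srebro \cite{FS}.

Non-monotone one-bit quantizers were introduced to compressed sensing by
Boufounos \cite{Bou}, who obtained exponential decay from dense random
measurements. Baraniuk, {\it et al.} \cite{BFNPW} obtained such decay with
adaptive thresholds. Theorem \ref{exact} follows the same coarse-to-fine plan,
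with entrywise control between stages as in \cite{JN}. Lower bounds for one-bit
sensing of approximately sparse vectors and approximately low-rank matrices are
given in \cite{CMY}.

Unbiased decoders whose variance adapts to side information appear in
\cite{MST}. Closest to our quantizer is the work of Lau and Scarlett \cite{LS}
on a scalar mean. They use random signs on cells, a center chosen by the
decoder, and a filter that sets the decoder to zero on selected cells. They also
study the number of intervals. Lemma \ref{decode} is a variant of that device,
which we do not claim as new. For a scalar Gaussian mean, one can first localize
the parameter at an additive logarithmic cost \cite{CW}. Over the max-norm ball
the entries cannot all be localized, and Theorem \ref{lower} shows that the
logarithm becomes multiplicative.

The passage from a self-bounding gradient to a fast rate follows \cite{SST}.
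The necessity of a small fat-shattering dimension for noisy regression, used in
Theorem \ref{general}, goes back to \cite{BLW}.

\section{Computational Algorithm}

The estimate \eqref{est} makes one pass over the data. Decoding a bit requires
seven signs. Each step \eqref{ftrl} is a determinant maximization problem over
$d\times d$ matrices, which can be solved in polynomial time.

Exact solutions are unnecessary. Lemma \ref{regret} holds for arbitrary $g_t$,
so using feasible matrices within $\delta$ of the exact minimizers in each entry
adds at most $\delta\sum_t|g_t|$ to the regret. Since $|g_t|\le C(K+1)2^Kw$,
logarithmically many digits suffice. The estimator in Theorem \ref{rounds}
repeats this procedure $T$ times. The one in Theorem \ref{exact} solves one
semidefinite program and $d_1$ constrained least squares problems per stage.

\section{Discussion}

The rate \eqref{rate} separates two costs of quantization. A limited number of
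jumps costs a power of the sample size, while a limited number of bits costs a
logarithm. The gains require control of the quantizer, so they do not apply to
data that have already been recorded as signs.

Some questions remain. With unlimited feedback and no noise, the cost of one bit
lies between $\log L$ and $L$, and we have not determined it. The powers of
$\mu r$ and $\lambda$ in Theorems \ref{exact} and \ref{general} are not claimed
to be optimal. The estimator in Theorem \ref{general} is not computationally
efficient in general.

\section{Proofs}

\subsection{Proofs of Lemmas \ref{regret} and \ref{decode}}

\begin{proof}[Proof of Lemma \ref{regret}]
On $\mathcal W$ we have $-R^2d\le\Phi\le0$. Put $B=RI+W$. For symmetric $D$, the
second derivative of $\Phi$ in direction $D$ is $R^2\|B^{-1/2}DB^{-1/2}\|_F^2$.
Also
\[
 |D_{ij}|\le\sqrt{B_{ii}B_{jj}}\,\|B^{-1/2}DB^{-1/2}\|\le2R\|B^{-1/2}DB^{-1/2}\|_F .
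\]
So the second derivative is at least $\|D\|_\infty^2/4$. Let $F_t$ be the
objective in \eqref{ftrl} and $\delta=\|W^{t+1}-W^t\|_\infty$. Then
\[
 F_{t+1}(W^{t+1})-F_t(W^t)\ge\frac{\delta^2}8-\gamma|g_t|\delta-\gamma g_tM^t_{\omega_t}
 \ge-2\gamma^2g_t^2-\gamma g_tM^t_{\omega_t}.
\]
Sum over $t$, and use $F_1(W^1)\ge-R^2d$ and
$F_{n+1}(W^{n+1})\le-\gamma\sum_tg_tM_{\omega_t}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{decode}]
Let $\phi_s$ be the odd function with $\phi_s(y)=y$ on $[0,s]$, $\phi_s(y)=2s-y$
on $[s,2s]$, and $\phi_s(y)=0$ for $y\ge2s$. Let
$j=\lfloor(x+U)/s\rfloor-\lfloor(z+U)/s\rfloor$, so that $Y=\eta_j$. Then
$h^0_s=0$ if $j=0$, and $h_s^1=0$ if $|j|\le1$. In the remaining cases each
factor $1-Y\eta_i$ contains a sign that appears nowhere else, so it averages to
one. Hence
\begin{equation}\label{cond}
 \E(h^0_s\mid U)=\phi_s(js),\qquad\E(h^1_s\mid U)=(\phi_{2s}-\phi_s)(js).
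\end{equation}
Indeed, the last function equals $0,0,2s,s$ at $j=0,1,2,3$ and vanishes for $j\ge4$.

The integer $j$ is the floor or the ceiling of $(x-z)/s$ and has mean $(x-z)/s$.
Both functions in \eqref{cond} are linear between consecutive multiples of $s$.
Therefore $\E h_s^0=\phi_s(x-z)$ and $\E h^1_s=(\phi_{2s}-\phi_s)(x-z)$. This
proves (i). The sum over levels telescopes, giving
$\E G(z)=\phi_{2^Kw}(x-z)=x-z$.

At level $0$ we have $p_0\ge1/4$ and $\P(j\ne0)\le u/w$. At a level $k\ge1$ the
decoder vanishes unless $s_k<u$. It satisfies $|h^1_{s_k}|\le48s_k$, and
$1/p_k\le\min\{2K+2,8s_k/w\}$. Summing a geometric series, a single decoded
value has second moment at most
\[
 C\{wu+u^2\min(K+1,u/w)\}.
\]
Given $U$, the $b$ decoded values are independent. By \eqref{cond}, their common
conditional mean is at most $w\one\{j\ne0\text{ at level }0\}+4u$ in absolute
value, and so has second moment at most $C(wu+u^2)$. Adding the conditional
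variance of the average proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

The risk never exceeds $4\alpha^2$, so assume $\rho\le\alpha^2$. Then
$K+1\le CL$. Put $\Delta_t=(M^*-M^t)_{\omega_t}$ and
$\mathcal E=n^{-1}\sum_t\E\Delta_t^2$. Since $\omega_t$ is independent of $M^t$,
convexity shows that the risk is at most $\mathcal E$.

We first record a consequence of Lemma \ref{regret}. Suppose that
\begin{equation}\label{self}
 \frac1n\sum_t\E g_t\Delta_t\ge\frac23\mathcal E,\qquad
 \frac1n\sum_t\E g_t^2\le a_2\mathcal E+a_1\sqrt{\mathcal E}+a_0 .
\end{equation}
Take $\gamma=\min\{1/(12a_2),(\rho/a_1^2)^{1/3},(\rho/a_0)^{1/2}\}$. The lemma
and the inequality $2\gamma a_1\sqrt{\mathcal E}\le\mathcal E/6+6\gamma^2a_1^2$ give
$\mathcal E/3\le\rho/\gamma+6\gamma^2a_1^2+2\gamma a_0$. Hence
\begin{equation}\label{solve}
 \mathcal E\le C\{a_2\rho+(a_1\rho)^{2/3}+\sqrt{a_0\rho}\}.
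\end{equation}

We now verify \eqref{self}. For $|m|<\alpha$,
$\psi'(m)=\P(|m+Z_1|\le A)\in[2/3,1]$. Condition on the past and on $\omega_t$,
and apply Lemma \ref{decode} with $x=[X_t]$ and $z=\psi(M^t_{\omega_t})$. Both
lie in $[-A,A]$. The conditional mean of $g_t$ is
$\psi(M^*_{\omega_t})-\psi(M^t_{\omega_t})$, which gives the first inequality.

For the second, put $\zeta=[X_t]-\psi(M^*_{\omega_t})$, so that
$u=|x-z|\le|\Delta_t|+|\zeta|$. Since the projection is $1$-Lipschitz, Jensen's
inequality gives $\E|\zeta|^p\le\E|Z-Z'|^p\le C\sigma^p$ for $p=1,2,3$, where
$Z,Z'$ are independent copies of the noise. Considering which of $|\Delta_t|$
and $|\zeta|$ is larger,
\[
 u^2\min(K+1,u/w)\le4(K+1)\Delta_t^2+8|\zeta|^3/w .
\]
As $\sigma\le w$, \eqref{self} holds with $a_2=C(1+L/b)$, $a_1=Cw$ and
$a_0=Cw\sigma$. Insert $w\le2\alpha/J+2\sigma+\sqrt\rho$ in \eqref{solve}. The
extra terms $(\sigma\rho)^{2/3}$ and $\sigma^{1/2}\rho^{3/4}$ are weighted
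geometric means of $\sigma\sqrt\rho$ and $\rho$, and the result follows. \qed

\subsection{Proof of Theorem \ref{lower}}

Choose disjoint groups of $\ell$ columns. A {\it block} $B$ is the intersection
of a row with a group, and $n_B$ is the number of draws in it. Start from a
constant matrix with value $a\in[0,\alpha/2]$, and add a number
$\theta_B\in[0,s]$ on each block of $k$ of the groups. Factoring through the
group indicators shows that the max-norm is at most $a+s\sqrt k$. So the matrix
belongs to $\Km$ if
\begin{equation}\label{feas}
 s\le\alpha/2,\qquad k\le R^2/(4s^2).
\end{equation}
We bound Bayes risks under priors on such matrices. The prior is independent of
the positions and the design.

\medskip\noindent{\it Step 1: all terms except $\rho L/b$.}
Let $a$ be uniform on $[0,\alpha/2]$. For a fixed quantizer $Q$, let $\bar H^2$
be the average over $a$ of the squared Hellinger distance between the laws of
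$Q(a+Z)$ and $Q(a+s+Z)$. We claim that
\begin{equation}\label{hell}
 \bar H^2\le h(s):=\min\Big\{\frac{4Js}\alpha,\ \frac{2Js^2}{\alpha\sigma},\
 \frac{s^2}{4\sigma^2},\ 2\Big\}.
\end{equation}
The last two bounds hold for the unquantized value, and hence for any $Q$. For
the first, use the same $Z$ in both laws. The outputs differ only if
$[a+Z,a+s+Z]$ contains a jump, which has probability at most $2Js/\alpha$.

For the second, let $\sigma>0$. The Fisher information of $Y=Q(m+Z)$ about $m$ is
$\mathcal I(m)=\sigma^{-4}\E\{\E(Z\mid Y)^2\}$. Let $v$ be the distance from $m$
to the nearest jump. Since $Y$ is constant on $\{|Z|<v\}$, symmetry gives
$\E(Z\one\{|Z|<v\}\mid Y)=0$. Thus
$\mathcal I(m)\le\sigma^{-4}\E Z^2\one\{|Z|\ge v\}$, and
\[
 \int\mathcal I(m)\,dm\le2J\sigma^{-4}\E|Z|^3\le4J/\sigma .
\]
The Cauchy--Schwarz inequality, applied to the derivatives of the square roots
of the output probabilities, gives $H^2\le(s/4)\int_a^{a+s}\mathcal I$.
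Averaging over $a$ completes the proof of \eqref{hell}.

Take
\[
 s=c\min\big\{\alpha,\ \max\{(\alpha\rho/J)^{1/3},(\alpha\sigma\rho/J)^{1/4},
 (\sigma^2\rho)^{1/4},\rho^{1/2}\}\big\},
\]
with $c\le1/2$ so small that $s^2h(s)\le\rho/64$. Let
$k=\min\{d_2,\lfloor R^2/(4s^2)\rfloor\}\ge1$ and $\ell=\lfloor d_2/k\rfloor$.
The blocks cover at least half of the matrix. Let the $\theta_B$ be independent
and uniform on $\{0,s\}$, and reveal $a$ to the estimator. Then only the draws
in $B$ are informative about $\theta_B$.

If $k=d_2$, each block is one entry and is unobserved with probability at least
$1/4$. Otherwise $\E n_B\le n/(d_1k)\le16s^2/\rho$. By subadditivity and
\eqref{hell}, the total variation distance between the two laws of the data in
$B$ then has expectation at most $(h(s)\E n_B)^{1/2}\le1/2$. In both cases the
Bayes risk is at least $s^2/32$. Using only the last two bounds in \eqref{hell}
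gives the statement for unquantized data.

\medskip\noindent{\it Step 2: the term $\rho L/b$.}
By Step 1 we may assume that $L/b$ exceeds a large constant. In this step put
\[
 K=\lfloor L/4\rfloor,\qquad s_j=2^{-j}\alpha,\qquad
 k_j=\lfloor R^2/(4s_j^2)\rfloor\qquad(1\le j\le K).
\]
Then $s_j^2\ge\rho L$ and $k_js_j^2\ge R^2/8$. For $1\le m_0\le L$, set
$\ell=\lfloor m_0d_1d_2/n\rfloor\ge1$ and form $\Gamma=\lfloor d_2/\ell\rfloor$
groups. Since $k_j\ell\le d_2\rho m_0/(4s_j^2)\le d_2$, we have
\begin{equation}\label{blocks}
 k_j\le\Gamma,\qquad\E n_B\le m_0,\qquad R^2\ell/d_2\ge\rho m_0/4 .
\end{equation}
We use $m_0=K/(8b)$. The same blocks serve for all amplitudes $s_j$.

Let $\Theta$ be uniform on $[0,\alpha/2)$, and let $\beta_1,\beta_2,\dots$ be the
binary digits of $2\Theta/\alpha$. Let $\Theta_j$ be $\Theta$ rounded down to a
multiple of $s_j$. Knowing $\Theta_j$ is the same as knowing
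$\beta_1,\dots,\beta_{j-1}$, and $\Theta-\Theta_j$ is independent of $\Theta_j$
and uniform on $[0,s_j)$. Suppose that all entries of a block $B$ equal
$\Theta$, and let $Y_B$ be its outputs. Define
\[
 I_{B,j}=I(\beta_j;Y_B\mid\Theta_j,\text{positions},\text{design}).
\]
The chain rule gives
\begin{equation}\label{chain}
 \sum_{j=1}^KI_{B,j}\le b\,\E n_B\le K/8 .
\end{equation}

The prior is as follows. Draw $j$ uniformly from $\{1,\dots,K\}$, draw $a$ with
the law of $\Theta_j$, and activate a uniformly random set of $k_j$ groups. On
their blocks let the $\theta_B$ be independent and uniform on $[0,s_j)$.
Condition \eqref{feas} holds. Reveal $j$, $a$ and the active groups.

For an active block, $(a,a+\theta_B)$ has the law of $(\Theta_j,\Theta)$, and
data from other blocks add no information. An estimate of an entry of $B$ gives
a guess of whether $\theta_B\ge s_j/2$. This guess is correct if the estimation
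error is less than $s_j/16$, unless $|\theta_B-s_j/2|\le s_j/16$, an event of
probability $1/8$. So the error is at least $s_j/16$ with probability at least
$(3/8-\sqrt{I_{B,j}/2})_+$. The Bayes risk is therefore at least
\[
 \sum_B\frac{\ell}{d_1d_2}\cdot\frac1K\sum_{j=1}^K\frac{k_j}{\Gamma}\,
 \frac{s_j^2}{256}\Big(\frac38-\sqrt{I_{B,j}/2}\Big)_+ .
\]
By \eqref{chain} and Jensen's inequality, the last factor averages to at least
$1/8$ over $j$. There are $d_1\Gamma$ blocks and $k_js_j^2\ge R^2/8$. The
expression is thus at least $cR^2\ell/d_2\ge c\rho L/b$. \qed

\subsection{Proof of Theorem \ref{rounds}}

{\it Upper bound in (i).}
Put $\rho'=TL\rho$. If $\rho'>\alpha^2$, return zero. Otherwise $T\le n$, and we
use batches of size $\lfloor n/T\rfloor$. Let $\bar M\in\Km$ be the preceding
estimate, initially zero, and let $\eps_{j-1}^2$ be a known bound on its risk.

In batch $j$ take $\tau_t=\bar M_{\omega_t}+V_t$, where the $V_t$ are independent
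with density $q(v)\propto(\sqrt\rho+|v|)^{-1}$ on $[-2\alpha,2\alpha]$. Then
$1/q(v)\le CL(\sqrt\rho+|v|)$. Run \eqref{ftrl} afresh with
\[
 g_t=\big(Y_t-\one\{M^t_{\omega_t}\ge\tau_t\}\big)/q(V_t),
\]
and average the iterates. Integrating over the thresholds between
$M^t_{\omega_t}$ and $M^*_{\omega_t}$ shows that $g_t$ has conditional mean
$\Delta_t$ and conditional second moment at most
\[
 CL|\Delta_t|\big(\sqrt\rho+|(M^*-\bar M)_{\omega_t}|+|\Delta_t|\big).
\]
By Cauchy--Schwarz, \eqref{self} holds with $a_2=CL$,
$a_1=CL(\sqrt\rho+\eps_{j-1})$ and $a_0=0$. Apply \eqref{solve} with $2T\rho$ in
place of $\rho$. We may then take
$\eps_j^2=C\{\rho'+(\rho'\eps_{j-1})^{2/3}\}$. Starting from $\eps_0=\alpha$,
induction gives $\eps_j^2\le C'\rho'(\alpha^2/\rho')^{3^{-j}}$ with $C'$
independent of $j$.

\medskip\noindent{\it Lower bound in (i).}
For $0\le j\le T$ put $u_j=\sqrt\rho\,(\alpha/\sqrt\rho)^{3^{-j}}$, so that
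$u_{j+1}^3=\rho u_j$. Let $\kappa=1/(16T)$ and $s_j=\kappa^{j+1}u_j$. Let $k_j$
be the largest power of two not exceeding $R^2/u_j^2$. Then
$1\le k_0\le\dots\le k_T\le d_2$.

Form nested partitions of $k_T\lfloor d_2/k_T\rfloor\ge d_2/2$ columns into
$k_j$ equal groups. Give each block of level $j$ an independent uniform value in
$[0,s_j]$, and let $M^*$ be the sum over the levels. Since $\sum_js_j\le\alpha$
and $\sum_js_j\sqrt{k_j}\le R$, it belongs to $\Km$.

Fix an entry in these columns. Let $B_0\supset\dots\supset B_T$ be its blocks
and $\theta_0,\dots,\theta_T$ their values. We have
$\E n_{B_j}\le n/(d_1k_j)\le4u_j^2/\rho$. All entries of $B_j$ lie in
\[
 D_j=\textstyle\sum_{i<j}\theta_i+[0,2s_j].
\]
Let $\Omega_j$ be the event that no threshold used in $B_j$ during the first $j$
rounds lies in $D_j$. The event $\Omega_0$ always holds.

Condition on all randomness other than $\theta_j$. If $\Omega_j$ holds for one
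value of $\theta_j$, then induction over the rounds shows that the first $j$
rounds have the same answers for every value of $\theta_j$. So $\Omega_j$ does
not depend on $\theta_j$, and on this event neither do the thresholds of the
first $j+1$ rounds. Each such threshold lies in $D_{j+1}$ with probability at
most $2s_{j+1}/s_j$. Hence
\[
 \P(\Omega_j\setminus\Omega_{j+1})\le\frac{4u_{j+1}^2}{\rho}\cdot\frac{2s_{j+1}}{s_j}=8\kappa ,
\]
and $\P(\Omega_T)\ge1/2$. On $\Omega_T$ the data do not depend on $\theta_T$,
whose variance is $s_T^2/12$. The Bayes risk is at least $s_T^2/48$, as required.

\medskip\noindent{\it Proof of (ii).}
For bounded $L$, use the unquantized bound of Theorem \ref{lower}. Otherwise
take $K$, $s_j$ and the blocks from Step 2 of its proof, now with
$m_0=\frac12\log_2(K/2)$. Independently give each block the value $s_j$ with
probability $R^2/(8K\Gamma s_j^2)$, for $1\le j\le K$, and zero otherwise. By
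\eqref{blocks}, each of these $K$ probabilities is at most $1/K$. Set a whole
row to zero if its squared block values sum to more than $R^2$. The resulting
matrix lies in $\Km$.

Fix a block $B$. With probability at least $5/6$, the other squared block values
drawn in its row sum to at most $3R^2/4$, so the row is kept whatever the value
of $B$. Independently, $2^{n_B}\le K/2$ with probability at least $1/2$.
Condition on all randomness except the value of $B$, and suppose that both
events hold.

The answers inside $B$ now determine all other answers. So the estimate of an
entry of $B$ takes at most $K/2$ values. The intervals $(3s_j/4,5s_j/4)$ are
disjoint, and at least half of them contain none of these values. The
conditional mean squared error is thus at least $R^2/(256\Gamma)$. The blocks
cover at least half of the matrix, and $R^2/\Gamma\ge\rho m_0/4$ by
\eqref{blocks}. \qed

\subsection{Proof of Theorem \ref{exact}}

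Put $\nu=\mu r\ge1$ and $\bar\sigma=4\sigma\sqrt{\log d}$. Condition on
$\max_t|Z_t|\le\bar\sigma$, which fails with probability at most $2d^{-6}$. The
noise variables remain independent and symmetric. Call $v\in\R^{d_k}$
{\it flat} if $\|v\|_2^2$ and $\|v\|_\infty$ are both at most $\nu/d_k$. The
columns of $P_1$ and $P_2$ are flat.

We describe one stage. Suppose that $\|\bar M-M^*\|_\infty\le s$. Take three
fresh batches of $m\ge\nu d\log d$ grid bits with spacing $w=s+\bar\sigma$.
Decode each bit as $g_t=h^0_w$ with guess $\bar M_{\omega_t}$. For batch
$l=1,2,3$ form
\[
 S_l=\bar M+\frac{d_1d_2}m\sum_tg_te_{i_t}e_{j_t}^T=M^*+E_l,
 \qquad\omega_t=(i_t,j_t).
\]
By Lemma \ref{decode}(i), $|g_t|\le4w$ and $\E E_l=0$.

We use Bernstein's inequality \cite{Tro}. A sum of independent centered
$d_1\times d_2$ matrices $D_t$ with $\|D_t\|\le B$ and
$\max\{\|\sum\E D_tD_t^T\|,\|\sum\E D_t^TD_t\|\}\le V$ has norm at most
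$\sqrt{2Vx}+2Bx/3$ with probability at least $1-de^{-x}$. For $E_l$ we may take
$B=8wd_1d_2/m$ and $V=16w^2d_1d_2d/m$. For the scalars $e_i^TE_lv$ and
$v^TE_le_j$, with $v$ a fixed flat vector, we may take $B=8w\nu d/m$ and
$V=16w^2\nu d/m$. With $\delta=Cw\sqrt{d\log d/m}$, each of the bounds
\begin{equation}\label{bern}
 \|E_l\|\le\delta\sqrt{d_1d_2},\qquad|e_i^TE_lv|\le\delta\sqrt\nu,\qquad
 |v^TE_le_j|\le\delta\sqrt\nu
\end{equation}
therefore fails with probability at most $d^{-8}$. Below, the vectors $v$ depend
only on earlier batches.

Let $P$ minimize $\|S_1(I-P)\|$ over matrices with flat columns and $\|P\|\le1$.
Comparison with $P_2$ gives $\|M^*(I-P)\|\le3\delta\sqrt{d_1d_2}$. Put
\[
 D=S_2P-M^*=E_2P-M^*(I-P).
\]
Then $\|D\|\le4\delta\sqrt{d_1d_2}$. Using \eqref{bern} and
$e_i^TM^*=(P_1e_i)^TM^*$, every row of $D$ has norm at most
$4\delta\sqrt{\nu d_2}$. Hence $\|(e_i-v)^TD\|_2\le8\delta\sqrt{\nu d_2}$ for all
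$i$ and all flat $v\in\R^{d_1}$.

Let $v_i$ be a flat vector minimizing $\|(e_i-v)^TS_2P\|_2$. Comparison with
$P_1e_i$ gives $\|(e_i-v_i)^TM^*\|_2\le16\delta\sqrt{\nu d_2}$. This vector lies
in the row space of $M^*$, so by incoherence its entries are at most
$16\nu\delta$ in absolute value. The new estimate $\bar M'_{ij}=v_i^TS_3e_j$
therefore satisfies
\begin{equation}\label{contract}
 \|\bar M'-M^*\|_\infty\le17\nu\delta=C_1\nu(s+\bar\sigma)\sqrt{d\log d/m}.
\end{equation}

With $m=\lceil4C_1^2\nu^2d\log d\rceil$, a stage replaces $s$ by
$(s+\bar\sigma)/2$. Start from $\bar M=0$ and $s=\alpha$, and run
$k=\lfloor n/(6m)\rfloor$ stages. Then $s\le2^{-k}\alpha+\bar\sigma$. A last
stage with batches of size $\lfloor n/6\rfloor$ gives the stated bound by
\eqref{contract}. We have used \eqref{bern} at most $d^4$ times. The successive
values of $s$ are deterministic, so all spacings are fixed before any bit is
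observed. \qed

\subsection{Proof of Theorem \ref{general}}

If $16\eps>\alpha$, return zero. Assume the contrary.

\medskip\noindent{\it Step 1: entropy.}
Points $x_1,\dots,x_m$ are {\it $s$-shattered} if there are levels $r_i$ such
that every $\beta\in\{\pm1\}^m$ has an $f_\beta\in\mathcal F$ with
$\beta_i(f_\beta(x_i)-r_i)\ge s$ for all $i$. We claim that, for
$4\eps\le s\le\alpha$, this implies
\begin{equation}\label{fat}
 m\le Cn\eps^2\min\{\lambda/s^2,\ \lambda^2/\sigma^2\}.
\end{equation}

Let $\Pi_0$ be uniform on these points. Apply the hypothesis to
$(1-p)\delta_{x_1}+p\Pi_0$, which gives
$\E\|\hat f-f\|_{\Pi_0}^2\le\eps^2/p$. Reveal the mixture component of each
draw. For any random $f\in\mathcal F$, the Gaussian channel bound shows that the
draws from the first component together carry information at most
$\frac12\log(1+n\alpha^2/\sigma^2)\le\lambda$. Each other draw carries at most
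$\lambda$.

Take $f=f_\beta$ with $\beta$ uniform, and $p=4\eps^2/s^2$. Comparing
$\hat f(x_i)$ with $r_i$ recovers at least three quarters of the signs in
expectation. Fano's inequality for each sign gives $cm\le\lambda(1+np)$. Since
$np\ge1$, this is the first bound.

Next let $\mathcal G\subset\mathcal F$ be $u$-separated in $L_2(\Pi_0)$ and of
diameter at most $4u$, where $u\ge s$. Take $f$ uniform on $\mathcal G$ and
$p=16\eps^2/u^2$. Then $f$ is identified with probability at least $3/4$, and a
draw from $\Pi_0$ carries information at most $8u^2/\sigma^2$. Fano's inequality
gives
\[
 \log|\mathcal G|\le C(\lambda+n\eps^2/\sigma^2)\le C\lambda n\eps^2/\sigma^2 .
\]
By the Varshamov--Gilbert bound, at least $e^{m/8}$ of the $f_\beta$ are
$s$-separated. Pass successively to maximal subsets separated by $2s,4s,\dots$.
Each step divides the cardinality by at most the size of such a $\mathcal G$,
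and one function remains after $C\lambda$ steps. This proves \eqref{fat}.

Alon, {\it et al.} \cite{ABCH} showed that, on any $N$ points, $\mathcal F$ has a
sup-norm cover $\mathcal H_s$ of radius $s\le\alpha$ with
$\log|\mathcal H_s|\le C(1+m)\log^2(eN\alpha/s)$. Here $m$ is the largest size of
an $(s/4)$-shattered set. For $s\ge\alpha$ take $\mathcal H_s=\{0\}$. Thus
\begin{equation}\label{cover}
 \log|\mathcal H_s|\le Cn\eps^2\min\{\lambda^3/s^2,\ \lambda^4/\sigma^2\}
 \qquad(s\ge16\eps).
\end{equation}

\medskip\noindent{\it Step 2: the design.}
Choose $w=C\sigma\sqrt\lambda$ so that $\max_{t\le N}|Z_t|\le w$ with probability
at least $1-1/n$. We condition on this event. Its complement contributes at most
$4\eps^2$ once the final estimate is projected onto $[-\alpha,\alpha]$.

Let $K\ge3$ be the least integer with $2^Kw\ge\alpha$, so $K\le C\lambda$. Each
observation is an independent grid bit. With probability $1/2$ its spacing is
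$8w$. Otherwise the spacing is uniform on $\{w,2w,\dots,2^Kw\}$.

It suffices to construct, for any fixed and known $\omega_1,\dots,\omega_N$,
predictions $\hat y_t$ from the first $t-1$ bits such that
\begin{equation}\label{online}
 \sum_{t\le N}\E(\hat y_t-f(\omega_t))^2\le CN\eps^2 .
\end{equation}
Indeed, define $\hat f(x)$ by choosing $t$ uniformly, replacing $\omega_t$ by
$x$, and returning $\hat y_t$. For $x\sim\Pi$ the replacement preserves the
joint law of the positions and the first $t-1$ bits.

\medskip\noindent{\it Step 3: large errors.}
For each spacing $s\ge16\eps$, maintain a subset of $\mathcal H_s$, initially
the whole cover. When bit $t$ has spacing $s$, discard $h$ if $Y_t$ differs from
all five signs $q_s(h(\omega_t)+is)$, $|i|\le2$. An element within $s$ of $f$ is
never discarded. If $|h(\omega_t)-f(\omega_t)|>4s$, then $X_t$ lies outside
those five cells, and $h$ is discarded with probability $2^{-5}$.

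Say that $s$ {\it fails} at time $t$ if, before bit $t$ is used, the median of
the surviving values $h(\omega_t)$ is more than $4s$ from $f(\omega_t)$. At least
half of the survivors are then that far. So the logarithm of their number falls
in conditional expectation by at least $2^{-6}/(2K+2)$. The expected number of
failures of $s$ is therefore at most $C\lambda\log|\mathcal H_s|$.

Combine the medians as follows. Start with zero at the largest spacing, which
never fails. On passing from $2s$ to $s$, move toward the median for $s$,
stopping on reaching it or after a distance $8s$. Call the result $z_t$, and let
$s_*$ be the smallest spacing used.

If no spacing fails, induction gives $|z_t-f(\omega_t)|\le4s_*$, and we call $t$
{\it good}. If $s$ is the largest failing spacing, the error is at most
$8s+(8s+4s+\cdots)\le24s$. By \eqref{cover}, the times that are not good
contribute at most
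\begin{equation}\label{bad}
 C\sum_s\lambda s^2\log|\mathcal H_s|\le C\lambda^5n\eps^2
\end{equation}
to the expected total squared error. If $s_*>w$, then $s_*\le32\eps$, and
$\hat y_t=z_t$ satisfies \eqref{online}.

\medskip\noindent{\it Step 4: errors below the noise level.}
Suppose that $s_*=w$. When bit $t$ has spacing $8w$, form
$\tilde X_t=z_t+h^0_{8w}$ with guess $z_t$. By Lemma \ref{decode}(i),
$|\tilde X_t-z_t|\le32w$. At good times the conditional mean of $\tilde X_t$ is
$f(\omega_t)$.

Treat each $h\in\mathcal H_{16\eps}$ as an expert that predicts the projection
of $h(\omega_t)$ onto $[z_t-4w,z_t+4w]$. Let $\hat y_t$ be their exponentially
weighted average for the squared loss, updated whenever $\tilde X_t$ is
available. If the predictions and the outcome at each time lie in an interval of
length $D$, this forecaster has regret at most $2D^2$ times the logarithm of the
number of experts \cite[Section 3.3]{CBL}. Here $D=64w$, so by \eqref{cover} the
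regret is at most $C\lambda^5n\eps^2$.

Compare with an expert within $16\eps$ of $f$. The update probability is a
constant $\pi_0\ge1/2$, independent of the past. A good time contributes at
least $\pi_0\{(\hat y_t-f(\omega_t))^2-256\eps^2\}$ to the conditional expected
regret. Any other time contributes at least $-Cw^2$, and the expected total of
these terms is controlled by \eqref{bad}. So the good times contribute at most
$CN\eps^2$ to \eqref{online}. Since $|\hat y_t-z_t|\le4w$, \eqref{bad} also bounds
the contribution of the remaining times. \qed

\end{document}
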